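\documentclass[11pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\ba}{\mathbf a}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Sharp Lower Bounds for Nonparametric Regression in Interpolation Space by Shallow Over-Parameterized Neural Networks with and without Channel Attention}
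\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Li bound the regression risk of a two-layer ReLU network with fixed channel attention, trained by gradient descent, over a ball of an interpolation space of order $s'\ge5$. We determine how far these bounds can be improved, with matching upper and lower bounds for wide networks whose two layers are both trained. On the sphere, their critical-radius bound is within $\sqrt{\log n}$ of the minimax rate for every non-atomic covariate law. Optimal stopping reduces this factor to $(\log n)^{1/3}$ for the attention network, while the factor for the optimally stopped vanilla network is $(\log n)^{s'/(s'+2)}$. Each of the three factors is attained, for a generic law, at infinitely many sample sizes. At infinitely many sample sizes the attention network is minimax optimal while the vanilla network loses its full factor at every polynomially bounded stopping time. Channel attention therefore has a statistical advantage on the same target ball, and we identify its largest possible size. On $\RR^d$, we prove that the factor $\log n$ in their bound for the normalized network is necessary for standard Gaussian covariates. Stopping later lowers it to $(\log n)^{d/(s'(d+3)+d)}$ under every non-atomic sub-Gaussian law, and this exponent cannot be reduced.
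\end{abstract}

\begin{IEEEkeywords}
Nonparametric Regression, Interpolation Space, Channel Attention, Early Stopping, Lower Bounds
\end{IEEEkeywords}

\section{Introduction}
Wide neural networks trained by gradient descent (GD) behave like kernel methods~\cite{JGH}, and this connection gives minimax regression rates for trained networks~\cite{LYCL,NM}. Yang and Li~\cite{YL} insert a fixed channel attention matrix between the two layers of a ReLU network. It raises the eigenvalues of the ReLU kernel to a power $s'\ge5$. For targets in a ball of the interpolation space of order $s'$, they prove the risk bound $O(\varepsilon_n^2)$ under any non-atomic law on the sphere, where $\varepsilon_n$ is a critical radius. For sub-Gaussian laws on $\RR^d$, they normalize the inputs and responses and obtain
\begin{equation}\label{eq:gamma}
O\big((\log n)\,n^{-1/(1+\gamma)}\big),\qquad \gamma=\frac{d}{s'(d+3)} .
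\end{equation}
These upper bounds match the minimax rate when the spherical spectrum decays polynomially. As noted in~\cite[Section~III]{YL}, they give no lower bound for the vanilla network on the same ball. Three questions remain. Does attention have any statistical benefit? Is $\varepsilon_n^2$ the right rate for a general law? Is the logarithm in (\ref{eq:gamma}) necessary? We answer all three with matching bounds.

\head{Related works on optimality under general spectra.}
The critical radius is minimax optimal for regular kernels, whose spectral tail is controlled by the statistical dimension~\cite{RWY,YPW}. Blanchard and M\"ucke~\cite{BM} prove that spectral algorithms are optimal under two-sided bounds on $\lambda_{2j}/\lambda_j$. Without such conditions, spectral truncation remains optimal up to constants~\cite{DLM}, but smooth filters need not be. Dhillon et al.~\cite{DFKU} show that ridge regression can lose an unbounded factor to truncation, and Wu et al.~\cite{WBKLY} give linear problems of dimension at least $n^2$ on which GD is polynomially worse than stochastic GD. In such examples the covariance is chosen freely. Here the kernel and the input dimension are fixed, and only the covariate law varies. This restriction makes the largest loss an exact power of $\log n$.

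\head{Related works on unbounded covariates.}
Vanilla networks on $\RR^d$ are analyzed in~\cite{LYCL} and~\cite[Proposition~G.1]{YL}. The normalized network minimizes a reweighted loss, which resembles covariate shift. Ma, Pathak and Wainwright~\cite{MPW} show that a likelihood ratio bounded by $B$ costs, in the worst case, the replacement of $n$ by $n/B$. With $B\asymp\log n$, this would suggest the factor $(\log n)^{1/(1+\gamma)}$ under optimal stopping. The true factor is $(\log n)^{\gamma/(1+\gamma)}$, whose exponent is below $1/6$.

\head{Contribution.}
Theorems~\ref{thm:S-upper} and~\ref{thm:S-lower} give the exact worst-case loss on the sphere for the vanilla network and for attention of every order, and they separate the two architectures on a common target ball. Theorems~\ref{thm:E-upper} and~\ref{thm:E-lower} give the risk curve of the normalized network for Gaussian covariates. The lower bounds hold simultaneously along the training path, so they cover data-dependent and oracle stopping rules.

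\head{Notations.}
The covariate law is $P$ and the empirical law is $P_n$. We write $Pf=\int f\,dP$, and $\|\cdot\|$, $\|\cdot\|_n$ for the norms of $L^2(P)$, $L^2(P_n)$. For operators, $\|\cdot\|$ is the operator norm. The Euclidean norm is $|\cdot|$, and $L=\log n$. We fix $d\ge5$, $s'\ge5$, $\kappa\in(0,1)$, $\mu_0,\sigma_0>0$ and $\delta\in(0,1/4]$. The constants $c,C$, those in $\lesssim,\gtrsim,\asymp$, and the threshold for ``large $n$'' may depend on these and on the parameters $p,\eta,\zeta$ below. They depend on $P$ only on $\RR^d$ and in statements involving the stopping time $\hat T$. An estimate holds \emph{with high probability} (w.h.p.) if, for every fixed $\delta'>0$, it holds for large $n$ with probability at least $1-\delta'$ and with constants depending on $\delta'$.

\section{Problem Setup}
\subsection{Two-Layer Neural Network}
We use the model of~\cite{YL} and treat its two input spaces together.
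\begin{itemize}
\item On $\Sp^{d-1}$, put $q\equiv1$, $\phi(x)=x$ and $D=d-1$.
\item On $\RR^d$, put $q(x)=\sqrt{1+|x|^2}$, $\phi(x)=(1,x)/q(x)$ and $D=d$. Here $P$ is sub-Gaussian: $P\{|x|>R\}\le2e^{-a_0R^2}$ for some $a_0>0$ and all $R\ge0$.
\end{itemize}
In both cases $\phi$ takes values in $\Sp^D$. The covariates $x_1,\dots,x_n$ are i.i.d.\ with a non-atomic law $P$, and $y_i=f^*(x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\sigma_0^2)$. With $\sigma(u)=\max\{u,0\}$ and a fixed symmetric $m\times m$ matrix $\bA$, the network is
\begin{equation}\label{eq:net}
f(\bW,\ba,x)=q(x)\,m^{-1/2}\,\sigma(\bW\phi(x))^\top\bA\ba .
\end{equation}
The rows of $\bW(0)$ are independent copies of $w\sim\mathcal N(0,\kappa^2I)$, and $\ba(0)=0$.

\subsection{Kernel and Target Function}
Let $K_0(z,z')=\E[\sigma(w^\top z)\sigma(w^\top z')]$ on $\Sp^D$, and let $K(x,x')=q(x)q(x')K_0(\phi(x),\phi(x'))$. Then $K(x,x)=\kappa^2q(x)^2/2$. The integral operator $T_K$ on $L^2(P)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with continuous orthonormal eigenfunctions $e_j$. For $p\ge1$, define on the support of $P$
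\[
K^{(p)}(x,x')=\sum_j\lambda_j^pe_j(x)e_j(x'),\qquad
\Big\|\sum_j\beta_je_j\Big\|_{(p)}^2=\sum_j\beta_j^2\lambda_j^{-p}.
\]
The latter is the norm of the reproducing kernel Hilbert space $\cH_p$ of $K^{(p)}$. The target lies in the ball $\cB=\{f:\|f\|_{(s')}\le\mu_0\}$.

The \emph{network of order $p=1$} is the vanilla network, with $\bA=I$. The \emph{network of order $p=2s+3$}, $s\ge1$, has the attention matrix
\[
\bA=\frac1{mN^2}\,\mathbf G\,\big(K^{(s)}(x_i',x_j')\big)_{i,j\le N}\,\mathbf G^\top .
\]
Here $x_1',\dots,x_N'$ is an independent unlabeled sample from $P$, and column $i$ of $\mathbf G$ is $q(x_i')\sigma(\bW(0)\phi(x_i'))$. The \emph{attention network} of~\cite{YL} is the network of order $p=s'$. On $\RR^d$ we consider only this order.

We write $f_t$ for the network after $t$ steps of the GD described in Section~\ref{sec:training}, with learning rate $\eta$. We fix an arbitrary $\zeta\ge\max\{1,p/s'\}$ and assume throughout that
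\begin{equation}\label{eq:sizes}
t\le n^\zeta,\qquad m\ge n^{4\zeta+3},\qquad N\ge n^{4\zeta+3}.
\end{equation}
These sizes satisfy the conditions of the attention theorems in~\cite{YL}. We have not tried to minimize them.

\subsection{Kernel Complexity and Minimax Rate}
Let $\nu_j$ be the eigenvalues on $L^2(P)$ of the kernel $K^{(s')}(x,x')/(q(x)q(x'))$. On the sphere, $\nu_j=\lambda_j^{s'}$. The critical radius is the positive solution of
\begin{equation}\label{eq:critical}
n\varepsilon_n^4=\sigma_0^2\sum_j\min\{\nu_j,\varepsilon_n^2\}.
\end{equation}
The stopping time of~\cite{YL} is $\hat T=\lfloor1/(\eta\hat\varepsilon_n^2)\rfloor$, where $\hat\varepsilon_n$ solves (\ref{eq:critical}) for the eigenvalues of the same kernel on $L^2(P_n)$.

The \emph{risk} $\cR(\hat f)$ of an estimator is the least $u$ such that $\Pr\{\|\hat f-f^*\|^2>u\}\le\delta$ for every $f^*\in\cB$. On the sphere, our benchmark is
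\begin{equation}\label{eq:rn}
r_n=\max_{j\ge1}\min\{j/n,\lambda_j^{s'}\}\asymp\inf_{\hat f}\cR(\hat f),
\end{equation}
where the infimum is over all estimators, which may use $P$. The equivalence in (\ref{eq:rn}) is classical, and Appendix~\ref{app:tools} recalls its proof.

\section{Main Results}
\subsection{Spherical Input Space}
The first theorem limits the improvement that any estimator can make on early-stopped training. It assumes nothing about the spectrum.

\begin{theorem}\label{thm:S-upper}
For large $n$ and every non-atomic law $P$ on $\Sp^{d-1}$, the following hold with constants independent of $P$.
\begin{itemize}
\item[(a)] $\varepsilon_n^2\lesssim r_n\sqrt{\log n}$.
\item[(b)] There is a deterministic time $t$ at which the network of order $p$ has $\cR(f_t)\lesssim r_n(\log n)^{s'/(s'+2p)}$.
\end{itemize}
\end{theorem}

The second theorem shows that these factors are attained, and that attention can gain as much over the vanilla network as Theorem~\ref{thm:S-upper}(b) allows.

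\begin{theorem}\label{thm:S-lower}
Fix an order $p$. There is a set of non-atomic laws on $\Sp^{d-1}$, which is a dense $G_\delta$ in the weak topology, such that for every $P$ in this set each of the following statements holds for infinitely many $n$.
\begin{itemize}
\item[(a)] For some $f^*\in\cB$, with probability at least $1-\delta$, the network of order $p$ satisfies
\[
\min_{0\le t\le n^\zeta}\|f_t-f^*\|^2\gtrsim r_n(\log n)^{s'/(s'+2p)} .
\]
\item[(b)] We have $\varepsilon_n^2\asymp r_n\sqrt{\log n}$. For some $f^*\in\cB$, with probability at least $1-\delta$, the attention network satisfies $\min_{0\le t\le\hat T}\|f_t-f^*\|^2\gtrsim r_n\sqrt{\log n}$.
\item[(c)] The attention network has $\cR(f_{\hat T})\lesssim r_n$. At the same $n$, for some $f^*\in\cB$, with probability at least $1-\delta$, the vanilla network satisfies
\[
\min_{0\le t\le n^\zeta}\|f_t-f^*\|^2\gtrsim r_n(\log n)^{s'/(s'+2)} .
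\]
\end{itemize}
\end{theorem}

\head{Technical roadmap for the spherical results.}
Suppose that $k$ large eigenvalues are followed by a plateau of $kL$ eigenvalues of size $\lambda$, where $\lambda^{s'}=k/n\asymp r_n$. Suppose also that $\lambda_k=u\lambda$. Leaving $e_k$ unlearned costs $u^{s'}r_n$. By the time a network of order $p$ has learned $e_k$, it has fitted a fraction $u^{-p}$ of the noise in each plateau direction, which costs $Lu^{-2p}r_n$. The two costs agree at $u=L^{1/(s'+2p)}$. Propositions~\ref{prop:tail} and~\ref{prop:plateau} show that the ReLU kernel has such plateaus and has no longer ones.

\subsection{Unbounded Input Space}
We now consider the normalized attention network on $\RR^d$, with $\gamma$ as in (\ref{eq:gamma}). The next theorem shows that the logarithm enters only the bias.

\begin{theorem}\label{thm:E-upper}
Let $P$ be non-atomic and sub-Gaussian. For large $n$ and every $1\le t\le n$,
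\[
\cR(f_t)\lesssim\frac{\log n}{t}+\frac{t^\gamma}{n}.
\]
\end{theorem}

Both terms are necessary for Gaussian covariates.

\begin{theorem}\label{thm:E-lower}
Let $P=\mathcal N(0,I_d)$. For large $n$ and every $T\in[\sqrt n,n]$, there is $f^*\in\cB$ such that, with probability at least $1-\delta$,
\[
\min_{0\le t\le T}\|f_t-f^*\|^2\gtrsim\frac{\log n}{T},\qquad
\min_{T\le t\le n^\zeta}\|f_t-f^*\|^2\gtrsim\frac{T^\gamma}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor:gauss}
For $P=\mathcal N(0,I_d)$ and all large $n$, the minimax risk has order $n^{-1/(1+\gamma)}$, while
\[
\cR(f_{\hat T})\asymp(\log n)\,n^{-\frac{s'(d+3)}{s'(d+3)+d}},\qquad
\inf_{\hat t}\cR(f_{\hat t})\asymp(\log n)^{\frac{d}{s'(d+3)+d}}\,n^{-\frac{s'(d+3)}{s'(d+3)+d}} .
\]
The infimum is over all stopping rules $\hat t\le n^\zeta$. Its order is attained at $t=\lfloor(n\log n)^{1/(1+\gamma)}\rfloor$.
\end{corollary}

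\head{Technical roadmap for the unbounded-input results.}
At every small spectral level $\lambda$, Proposition~\ref{prop:gauss} produces a function concentrated near radius $\sqrt{\log(1/\lambda)}$. The normalized loss weights this region by $1/\log(1/\lambda)$, so the function is learned more slowly by a logarithmic factor. Most directions at the same level are not slowed down, and they fit noise at the usual speed. For the upper bound, we split $\RR^d$ into shells and show that distant shells carry few effective directions.

\head{Comparison with existing regression risk bounds.}
Table~\ref{tab} collects the results. In particular, \cite[Corollary~III.4]{YL} is exact for its estimator, although the unnormalized vanilla network needs no logarithm on the same ball. The spherical lower bounds concern irregular laws and subsequences of sample sizes. Under two-sided polynomial decay, \cite[Theorem~III.2]{YL} is already minimax optimal. All our statements are at a fixed confidence level and under (\ref{eq:sizes}).

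\begin{table}[!htbp]
\centering
\caption{Ratio of the risk to the minimax risk on $\cB$. Spherical entries are worst-case over laws.}\label{tab}
\begin{tabular}{llcc}
\toprule
Covariates & Network and stopping rule & Bound in~\cite{YL} & Exact order\\
\midrule
$\Sp^{d-1}$ & Vanilla, optimal stopping & none & $(\log n)^{s'/(s'+2)}$\\
$\Sp^{d-1}$ & Attention, $\hat T$ & $O(\varepsilon_n^2/r_n)$ & $(\log n)^{1/2}$\\
$\Sp^{d-1}$ & Attention, optimal stopping & $O(\varepsilon_n^2/r_n)$ & $(\log n)^{1/3}$\\
\midrule
$\mathcal N(0,I_d)$ & Normalized attention, $\hat T$ & $O(\log n)$ & $\log n$\\
$\mathcal N(0,I_d)$ & Normalized attention, optimal stopping & $O(\log n)$ & $(\log n)^{d/(s'(d+3)+d)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Training by Gradient Descent}\label{sec:training}
GD updates $\bW$ and $\ba$ in (\ref{eq:net}) simultaneously, with $\sigma'(0)=1$, on the loss
$(2n)^{-1}\sum_iq(x_i)^{-2}(f(\bW,\ba,x_i)-y_i)^2$. Put $H(x,x')=K^{(p)}(x,x')/(q(x)q(x'))$. The learning rate $\eta\in(0,1)$ is any fixed value allowed in~\cite{YL}. Every such value satisfies $\eta\sup|H|\le1/2$.

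We compare the network with kernel GD, defined by $g_0=0$ and
\begin{equation}\label{eq:kgd}
g_{t+1}=g_t-\frac\eta n\sum_{i=1}^n\frac{g_t(x_i)-y_i}{q(x_i)^2}K^{(p)}(\cdot,x_i).
\end{equation}

\begin{lemma}\label{lem:transfer}
For every $f^*\in\cB$, w.h.p., $\max_{t\le n^\zeta}\|f_t-g_t\|\lesssim1/n$.
\end{lemma}

Every risk bound in this paper has order at least $1/n$. It therefore suffices to prove the main results for $g_t$.

Let $\Sigma_n$ be the operator on $\cH_p$ with quadratic form $\|h/q\|_n^2$. Then $0\preceq\eta\Sigma_n\preceq1/2$, and (\ref{eq:kgd}) gives
\begin{equation}\label{eq:closed}
g_t=\eta\sum_{k<t}(I-\eta\Sigma_n)^k\,\frac1n\sum_{i=1}^n\frac{y_i}{q(x_i)^2}K^{(p)}(\cdot,x_i).
\end{equation}

\section{Roadmap of Proofs}
The proofs combine three results about the spectrum with two results about the training path.

\head{Key results about the spectrum.}
The first proposition bounds the length of a plateau. It uses the adaptive partitions of Birman and Solomyak~\cite{BS} and the Fefferman--Phong idea of counting eigenvalues by cubes~\cite{Fef}.

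\begin{proposition}\label{prop:tail}
For every law on $\Sp^{d-1}$ and every $0<\lambda\le1$, with $k=\#\{j:\lambda_j>\lambda\}$,
\[
\sum_j\min\{\lambda_j/\lambda,1\}\lesssim1+k\log(e/\lambda).
\]
\end{proposition}

The second constructs a plateau of this length below a gap of prescribed size. The construction is a discrete analogue of the inverse-square potentials whose eigenvalue counts grow logarithmically~\cite{KS}.

\begin{proposition}\label{prop:plateau}
There are constants $c_2,C_2>0$ such that, for every $a>0$, a dense $G_\delta$ set of laws on $\Sp^{d-1}$ has the following property. There is a sequence of pairs $(n,k)$, with both entries tending to infinity, for which
\begin{equation}\label{eq:plateau}
\tfrac12\lambda L^a<\lambda_k<2\lambda L^a,\qquad\lambda_{k+1}<C_2\lambda,\qquad\lambda_M>c_2\lambda,
\end{equation}
where $\lambda=(k/n)^{1/s'}$ and $M=\lceil c_2kL\rceil$.
\end{proposition}

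The third locates spectral subspaces in $\RR^d$. Part (b) uses a quasimode in the sense of semiclassical analysis~\cite{Zw}.

\begin{proposition}\label{prop:gauss}
Let $P=\mathcal N(0,I_d)$, and let $\tau,\lambda>0$ be small.
\begin{itemize}
\item[(a)] The span of $\{e_j:\lambda_j\ge\tau\}$ has a subspace of dimension at least $c\tau^{-d/(d+3)}$ on which $\|h/q\|\ge\|h\|/2$.
\item[(b)] The span of $\{e_j:\lambda/3\le\lambda_j\le3\lambda\}$ contains $v\ne0$ with $\|v/q\|^2\lesssim\|v\|^2/\log(1/\lambda)$.
\end{itemize}
\end{proposition}

\head{Key results about the training path.}
For $f^*=\sum_j\beta_je_j$, define
\[
\varphi_t(\lambda)=1-(1-\eta\lambda^p)^t,\qquad Z_j=\frac1n\sum_i\xi_ie_j(x_i),\qquad
\bar g_t=\sum_j\varphi_t(\lambda_j)(\beta_j+Z_j)e_j .
\]
Note that $\E Z_j^2=\sigma_0^2/n$. On the sphere, kernel GD follows this sequence model well beyond the optimal stopping time. The proof uses the regularized covariance comparison of~\cite{CDV}.

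\begin{lemma}\label{lem:sequence}
On the sphere, for every $f^*\in\cB$, w.h.p., $\max_{t\le n^{p/4}}\|g_t-\bar g_t\|\lesssim n^{-1/2}$.
\end{lemma}

At later times, GD retains the noise in every subspace that it has learned. The following holds on both input spaces.

\begin{lemma}\label{lem:late}
Let $\tau\ge n^{-1/4}$. Let $V$ be a deterministic subspace of the span of $\{e_j:\lambda_j\ge\tau\}$, of dimension $M\ge(\zeta+1)\log n$, on which $\|h/q\|\ge\|h\|/2$. There is $C_3$ depending only on $\eta$ such that, for every $f^*\in\cB$, w.h.p., $\|g_t-f^*\|^2\gtrsim M/n$ for all $C_3\tau^{-p}\le t\le n^\zeta$.
\end{lemma}

\section{Conclusion}
On the sphere, the critical-radius bound for the attention network can be improved by at most $\sqrt{\log n}$, and this improvement is available for a generic law along a subsequence. Attention sharpens the spectral filter of GD, and its largest advantage over the optimally stopped vanilla network is $(\log n)^{s'/(s'+2)}$. On $\RR^d$, normalization slows the learning of functions located in the covariate tail. For Gaussian covariates it costs $\log n$ under the critical-radius rule and $(\log n)^{d/(s'(d+3)+d)}$ under optimal stopping.

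\appendices
\section{Mathematical Tools}\label{app:tools}
We use three results of~\cite{YL}.
\begin{itemize}
\item[(F1)] Let $J_m(x,x')=m^{-1}\sigma(\bW(0)\phi(x))^\top\bA^2\sigma(\bW(0)\phi(x'))$. W.h.p., $\|\bA\|\le C$ and $\sup|J_m-H|\le C(\sqrt{\log m/m}+N^{-1/2})$ on the support of $P$. On the sphere, $C$ is independent of $P$. See Theorem~C.1, the proof of Lemma~C.13, Appendix~E-C and Lemmas~F.2--F.3 there.
\item[(F2)] For each fixed non-atomic $P$, $\hat T\asymp\varepsilon_n^{-2}$ w.h.p. See Theorems~III.1 and~III.3 there.
\item[(F3)] For a finite measure $\mu$ on $\RR^d$, the $j$-th eigenvalue of $K$ on $L^2(\mu)$ is at most $C_dj^{-(d+3)/d}\int q^2d\mu$. This is Lemma~F.5 there, after rescaling $\mu$.
\end{itemize}

\head{Spherical harmonics.}
Let $\varsigma$ be the uniform law on $\Sp^D$. On $L^2(\varsigma)$, the kernel $K_0$ acts on harmonics of degree $\ell$ by a scalar $\theta_\ell$. By~\cite[Appendix~D]{Bach}, $\theta_\ell$ vanishes for odd $\ell\ge3$ and is positive otherwise, and for even $\ell\ge2$,
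\begin{equation}\label{eq:theta}
\frac{\theta_{\ell+2}}{\theta_\ell}=\Big(\frac{\ell-1}{\ell+D+2}\Big)^2,\qquad\theta_\ell\asymp\ell^{-D-3}.
\end{equation}
Thus each element $h$ of the reproducing kernel Hilbert space $\cH_{K_0}$ on $\Sp^D$ is an even function plus a linear function. Its norm is given by $\|h\|_{K_0}^2=\sum_\ell\|h_\ell\|_\varsigma^2/\theta_\ell$, where $h_\ell$ are its harmonic components. For a finite measure $P$ on $\Sp^{d-1}$, the $\lambda_j$ are the min--max values of $\int h^2dP/\|h\|_{K_0}^2$.

\head{Covariance concentration.}
The operator $K(\cdot,x)\otimes K(\cdot,x)$ on $\cH_1$ has Hilbert--Schmidt norm at most $q(x)^2$, and $Pq^4<\infty$. Chebyshev's inequality in this norm shows that, w.h.p., for all $g,h\in\cH_1$,
\begin{equation}\label{eq:conc}
|(P_n-P)(gh)|+|(P_n-P)(gh/q^2)|\le Cn^{-1/2}\|g\|_{(1)}\|h\|_{(1)} .
\end{equation}
Treating $\lambda_j\ge\tau$ and $\lambda_j<\tau$ separately gives, for all $\tau>0$ and $p\ge1$,
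\begin{equation}\label{eq:interp}
\|h\|_{(1)}^2\le\tau^{-1}\big(\|h\|^2+\tau^p\|h\|_{(p)}^2\big).
\end{equation}

\head{The minimax benchmark.}
On the sphere, $\lambda_1\ge\iint K\,dP\,dP\ge(\E\sigma(w^\top x))^2=\kappa^2/(2\pi)$ and $\lambda_j\le1/j$. Put $\lambda_*=r_n^{1/s'}$. The definition of $r_n$ gives, for large $n$,
\begin{equation}\label{eq:rn-facts}
n^{-1}\le r_n\le n^{-s'/(s'+1)},\qquad\#\{j:\lambda_j>\lambda_*\}\le nr_n .
\end{equation}
Estimate $\beta_j$ by $n^{-1}\sum_iy_ie_j(x_i)$ if $\lambda_j>\lambda_*$, and by zero otherwise. Since $|f^*|\le\mu_0$, the mean squared error is at most $(\sigma_0^2+2\mu_0^2)r_n$. Markov's inequality gives the upper bound in (\ref{eq:rn}).

For the lower bound, let $k$ attain the maximum in (\ref{eq:rn}), and consider the targets $c\sqrt{r_n/k}\sum_{j\le k}\pm e_j$. For small $c$ they lie in $\cB$. Two of them that differ in one sign have Kullback--Leibler divergence at most $2c^2/\sigma_0^2$. By Assouad's lemma~\cite[Theorem~2.12]{Tsy}, for small $c$ any estimator gets at least $0.45k$ signs wrong in expectation for one of these targets. With probability at least $0.35>\delta$ it then gets at least $k/10$ signs wrong, so its squared error is at least $c^2r_n/10$. This lower bound also holds on $\RR^d$.

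\section{Proofs for the Training Path}
\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Put $T=n^\zeta$, $\rho=\sup|J_m-H|$ and $u_k=((f_k(x_i)-y_i)/q(x_i))_{i\le n}$. W.h.p., (F1) holds, $\|\bW(0)\|_F\le C\sqrt m$, and $\|u_0\|_n\le Y$ for a constant $Y\ge1$. Suppose inductively that $\|u_k\|_n\le2Y$ and $\|\bW(k)-\bW(0)\|_F\le\sqrt m$ for $k\le t$, where $t+1\le T$. The updates give, in turn, for $k\le t$,
\[
|\ba(k+1)-\ba(k)|\le C,\qquad|\ba(k+1)|\le CT,\qquad
\|\bW(k+1)-\bW(k)\|_F\le\frac{|\bA\ba(k)|\,\|u_k\|_n}{\sqrt m}\le\frac{CT}{\sqrt m}.
\]
Hence $\|\bW(k+1)-\bW(0)\|_F\le CT^2/\sqrt m\le\sqrt m$. With $\sigma_k(x)=\sigma(\bW(k)\phi(x))$,
\[
\frac{f_{k+1}(x)-f_k(x)}{q(x)}=-\frac\eta{nm}\sum_i\sigma_k(x)^\top\bA^2\sigma_k(x_i)\,u_{k,i}
+\frac{(\sigma_{k+1}(x)-\sigma_k(x))^\top\bA\ba(k+1)}{\sqrt m}.
\]
Since $\sigma$ is $1$-Lipschitz, the right side differs from $-\frac\eta n\sum_iH(x,x_i)u_{k,i}$ by at most $\epsilon=C(\rho+T^2/m)$. So $\Delta_k=(f_k-g_k)/q$ satisfies
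\[
\sup_x\Big|\Delta_{k+1}(x)-\Delta_k(x)+\frac\eta n\sum_iH(x,x_i)\Delta_k(x_i)\Big|\le\epsilon .
\]
The matrix $I-\frac\eta n(H(x_i,x_j))_{i,j}$ is a contraction. This gives first $\|\Delta_k\|_n\le k\epsilon$ and then $\sup|\Delta_k|\le k^2\epsilon$ for $k\le t+1$. It also bounds the normalized residual of $g_{t+1}$ by $Y$. By (F1) and (\ref{eq:sizes}), $T^2\epsilon\le1/n$. Thus $\|u_{t+1}\|_n\le2Y$, which closes the induction, and $\|f_t-g_t\|\le\|q\|/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sequence}]
Work on the event where (\ref{eq:conc}) holds and $\sum_j\lambda_jZ_j^2\le C/n$. Fix $1\le t\le n^{p/4}$, and put $\tau=t^{-1/p}\ge n^{-1/4}$ and $\Omega=\Sigma_n+t^{-1}$. By (\ref{eq:conc}) and (\ref{eq:interp}), the forms $\|\Omega^{1/2}h\|_{(p)}^2$ and $\|h\|^2+t^{-1}\|h\|_{(p)}^2$ agree within a factor of two.

The difference $\Delta_k=g_k-\bar g_k$ lies in $\cH_p$ and satisfies
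\[
\Delta_{k+1}=(I-\eta\Sigma_n)\Delta_k+\eta E_k,\qquad
\langle E_k,h\rangle_{(p)}=(P-P_n)\big((\bar g_k-f^*)h\big).
\]
By (\ref{eq:conc}) and (\ref{eq:interp}) again, $\|\Omega^{-1/2}E_k\|_{(p)}\lesssim(n\tau)^{-1/2}\|\bar g_k-f^*\|_{(1)}$. Spectral calculus gives $\|\eta\Omega(I-\eta\Sigma_n)^{t-1-k}\|\le2/(t-k)$. Therefore
\[
\|\Delta_t\|\lesssim\|\Omega^{1/2}\Delta_t\|_{(p)}\lesssim(n\tau)^{-1/2}\sum_{k<t}\frac{\|\bar g_k-f^*\|_{(1)}}{t-k}.
\]
Since $s'\ge3$, the signal part of $\bar g_k-f^*$ has $\cH_1$ norm at most $\mu_0\sup_{0\le\lambda\le1}\lambda(1-\eta\lambda^p)^k\lesssim(k+1)^{-1/p}$. Since $\varphi_k(\lambda)\le\min\{1,t\lambda^p\}\le\lambda/\tau$, the noise part has $\cH_1$ norm at most $C/(\tau\sqrt n)$. Summing over $k$ gives
\[
\|\Delta_t\|\lesssim n^{-1/2}\big(\tau^{1/2}+n^{-1/2}\tau^{-3/2}\big)\log(2t)\lesssim n^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:late}]
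Fix a design satisfying (\ref{eq:conc}), and let $F_t:\RR^n\to L^2(P)$ be the linear map from the responses to $g_t$. Take $h\in V$ with $\|h\|=1$. Then $\|h\|_{(1)}^2\le1/\tau$ and $\|h\|_{(p)}^2\le\tau^{-p}$, so $1/2\le\|h\|_n^2\le2$. The map $F_t$ sends $(h(x_i))_i$ to $h-\rho$, where $\rho=(I-\eta\Sigma_n)^th$. For $t\ge C_3\tau^{-p}$, spectral calculus gives $\|\rho\|_{(p)}^2\le\tau^{-p}$ and $\|\rho/q\|_n^2\le1/(\eta C_3)$.

If $\|\rho\|>2$, then $\|h-\rho\|\ge1$. Otherwise (\ref{eq:interp}) gives $\|\rho\|_{(1)}^2\le5/\tau$, and for large $C_3$ and $n$,
\[
\|h-\rho\|\ge P\big(h(h-\rho)/q^2\big)\ge\frac14-\sqrt{\frac2{\eta C_3}}-\frac{C}{\tau\sqrt n}\ge\frac18 .
\]
Thus $\|F_tv\|\ge|v|/(12\sqrt n)$ on the $M$-dimensional space $V_n=\{(h(x_i))_i:h\in V\}$.

Condition also on the component of the noise orthogonal to $V_n$. The remaining component is isotropic Gaussian on $V_n$. Its values for which $\|g_t-f^*\|\le u$ form a set of diameter at most $24u\sqrt n$. Bounding the Gaussian density by its maximum shows that this set has probability at most $(Cu^2n/M)^{M/2}$. For $u^2=cM/n$ with small $c$, this is at most $e^{-M}$. A union bound over $t$ gives failure probability at most $n^\zeta e^{-M}\le1/n$.
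\end{proof}

\section{Proofs for the Spherical Input Space}
\subsection{Bump functions and local linearization}
Let $\varrho(z,z')=\sqrt{1-(z^\top z')^2}$, which is a metric on the pairs $\{z,-z\}$, and let $B(z,r)=\{z'\in\Sp^D:\varrho(z,z')\le r\}$. Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Put $\psi_{z,r}=\chi(\varrho(\cdot,z)^2/r^2)$. This function is smooth and even.

\begin{lemma}\label{lem:bumps}
Suppose that $r_i\le\sqrt d$ and that the sets $B(z_i,2r_i)$, $i\le M$, are disjoint. Then
\[
\Big\|\sum_i\alpha_i\psi_{z_i,r_i}\Big\|_{K_0}^2\lesssim\sum_i\alpha_i^2r_i^{-3}.
\]
If a finite measure $P$ on $\Sp^{d-1}$ has $P(B(z_i,r_i))\,r_i^3\ge\lambda$ for all $i\le M$, then $\lambda_M\ge c_1\lambda$, where $c_1=c_1(d,\kappa)\in(0,1]$.
\end{lemma}
\begin{proof}
Let $\Delta_{\Sp}$ be the spherical Laplacian. We have $\|\psi_{z,r}\|_\varsigma^2\lesssim r^D$ and $\|(1-\Delta_{\Sp})^D\psi_{z,r}\|_\varsigma^2\lesssim r^{D-4D}$. For $\Lambda\in\{1,2,4,\dots\}$, use the first bound for the bumps with $r_i\le1/\Lambda$ and the second for the others. The supports are disjoint, so the components of the sum with $\Lambda\le1+\ell<2\Lambda$ have total squared $L^2(\varsigma)$ norm at most
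$C\sum_i\alpha_i^2r_i^D\min\{1,(\Lambda r_i)^{-4D}\}$.
Multiply by $\Lambda^{D+3}$ and sum over $\Lambda$. By (\ref{eq:theta}) and $4D>D+3$, this proves the first claim. The second follows from the min--max principle, because the squared $L^2(P)$ norm of the sum is at least $\lambda\sum_i\alpha_i^2r_i^{-3}$.
\end{proof}

For unit vectors $x,z$, put $R_w(x,z)=\sigma(w^\top x)-\mathbf 1\{w^\top z\ge0\}w^\top x$. This vanishes unless the hyperplane $w^\perp$ meets the segment from $x$ to $z$. Hence
\begin{equation}\label{eq:remainder}
|R_w(x,z)|\le|w|\,|x-z|\,\mathbf 1\big\{|w^\top z|\le|w|\,|x-z|\big\},\qquad\E R_w(x,z)^2\lesssim|x-z|^3 .
\end{equation}
The second bound holds because $w/|w|$ is independent of $|w|$ and its one-dimensional marginals have bounded densities. Its two-dimensional marginals have bounded densities as well.

\subsection{Spectral plateaus}
\begin{proof}[Proof of Proposition~\ref{prop:tail}]
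A \emph{cell} $Q$ is a half-open dyadic cube of $\RR^d$, of side $h_Q\le1$, that meets the sphere. Choose a point $z_Q$ of the sphere in each cell. Call $Q$ \emph{heavy} if $P(Q)h_Q^3\ge2\lambda/c_1$, and \emph{light} otherwise. Heavy cells have at most $C\log(e/\lambda)$ different side lengths.

List the heavy cells in order of increasing side. Select a cell if $B(z_Q,2\sqrt d\,h_Q)$ misses the corresponding sets of all previously selected cells. Since $Q\cap\Sp^{d-1}\subseteq B(z_Q,\sqrt d\,h_Q)$, Lemma~\ref{lem:bumps} shows that at most $k$ cells are selected. Every heavy $Q$ has $\varrho(z_Q,z_{Q'})\le4\sqrt d\,h_Q$ for some selected $Q'$. For a given $Q'$ and a given side length, at most $C$ cells have this property. So there are at most $Ck\log(e/\lambda)$ heavy cells.

The maximal light cells partition the sphere, and each has side $1$ or a heavy parent. Their number is therefore $M'\lesssim1+k\log(e/\lambda)$. Let $V$ be the space of functions that are linear on each of them, so that $\dim V\le dM'$. We have $T_K=\E[\sigma_w\otimes\sigma_w]$ on $L^2(P)$, where $\sigma_w(x)=\sigma(w^\top x)$. By (\ref{eq:remainder}),
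\[
\sum_{j>dM'}\lambda_j\le\E\operatorname{dist}(\sigma_w,V)^2\lesssim\sum_{Q\text{ maximal light}}P(Q)h_Q^3\lesssim M'\lambda .
\]
The first $dM'$ terms of the sum in the proposition contribute at most $dM'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plateau}]
The operator $\int K_0(\cdot,x)\otimes K_0(\cdot,x)\,dP(x)$ is norm continuous under weak convergence of $P$, because the integrand is continuous on a compact set. Hence each $\lambda_j$ is continuous in $P$. The set of laws satisfying (\ref{eq:plateau}) for some $n,k\ge l_0$ is therefore open. By Baire's theorem it suffices to show that this set is dense for each $l_0$.

Laws $P_\circ=\sum_{i=1}^lp_i\delta_{z_i}$ with $l\ge l_0$, $p_i>0$ and pairwise non-parallel $z_i$ are dense. Fix one, a further non-parallel point $z_0$, and unit vectors $v_i\perp z_i$. Put $k=2l+1$ and let $n\to\infty$. Define
\[
J=\lfloor\tfrac17\log_4(1/\lambda)\rfloor,\qquad h_j=4^{-j},\qquad z_{ij}=\sqrt{1-h_j^2}\,z_i+h_jv_i ,
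\]
and, for $0\le\pi\le\lambda/h_{2J}$,
\[
P_\pi=P_\circ+\lambda\sum_{i=1}^l\sum_{J<j\le2J}h_j^{-3}\delta_{z_{ij}}+\pi\delta_{z_0}.
\]
The added mass is $O(l\lambda^{1/7})$, which tends to zero. In the following steps, $n$ is large in terms of $P_\circ$, $z_0$ and $a$.

\emph{Step 1: the plateau.} Since $\varrho(z_{ij},z_i)=h_j$, the sets $B(z_{ij},h_j/2)$ are disjoint. Lemma~\ref{lem:bumps} with radii $h_j/4$ gives $\lambda_{lJ}(P_\pi)\ge c_1\lambda/64$. Also $lJ\ge kL/(40s')$.

\emph{Step 2: the eigenvalues above it.} Put $U_{ij}(w)=h_j^{-3/2}R_w(z_{ij},z_i)$. Since $|z_{ij}-z_i|\le2h_j$, the pointwise bound in (\ref{eq:remainder}) gives
\[
\E|U_{ij}U_{ij'}|\le C2^{-|j-j'|},\qquad\E|U_{ij}U_{i'j'}|\le C(P_\circ)2^{-j-j'}\quad(i\ne i').
\]
The absolute row sums of the Gram matrix of the $U_{ij}$, and hence its norm, are thus bounded for large $n$ by a constant depending only on $d$ and $\kappa$. Write $h\in\cH_{K_0}$ as $h(x)=\E[g(w)\sigma(w^\top x)]$, where $g$ depends linearly on $h$ and $\E g^2=\|h\|_{K_0}^2$. Impose the $2l$ linear conditions
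\[
\E[g\,\mathbf 1\{w^\top z_i\ge0\}\,w^\top z_i]=\E[g\,\mathbf 1\{w^\top z_i\ge0\}\,w^\top v_i]=0,\qquad1\le i\le l .
\]
Then $h(z_i)=0$ and $h_j^{-3/2}h(z_{ij})=\E[gU_{ij}]$, so $\int h^2dP_\pi\le C\lambda\|h\|_{K_0}^2+\pi h(z_0)^2$. It follows that $\lambda_k(P_0)\le C\lambda$. Adding the condition $h(z_0)=0$ gives $\lambda_{k+1}(P_\pi)\le C\lambda$ for every $\pi$.

\emph{Step 3: the gap.} Fix $r$ such that the sets $B(z_i,2r)$, $0\le i\le l$, are disjoint. Consider the $k$-dimensional space of smooth even functions
\[
h=\alpha_0\psi_{z_0,r}+\sum_{i=1}^l\big(\alpha_i+\alpha_i'(x^\top z_i)(x^\top v_i)\big)\psi_{z_i,r}.
\]
This space does not depend on $n$. We have $h(z_i)=\alpha_i$ and $h(z_{i,2J})^2\ge(\alpha_i'h_{2J})^2/4-\alpha_i^2$. Moreover $\lambda h_{2J}^{-3}\to0$. Hence, at $\pi=\lambda/h_{2J}$,
\[
\int h^2dP_\pi\ge\frac{\lambda}{4h_{2J}}\Big(\sum_{i=0}^l\alpha_i^2+\sum_{i=1}^l\alpha_i'^2\Big)\ge c(P_\circ,z_0)\frac{\lambda}{h_{2J}}\|h\|_{K_0}^2 .
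\]
Since $1/h_{2J}$ grows like a power of $n$, we get $\lambda_k(P_\pi)>\lambda L^a$ at this $\pi$. By Step 2 and continuity, $\lambda_k(P_\pi)=\lambda L^a$ for some intermediate $\pi$.

Dividing this $P_\pi$ by its total mass $1+o(1)$ gives laws that converge to $P_\circ$ and satisfy (\ref{eq:plateau}), with $c_2,C_2$ depending only on $d,\kappa,s'$.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem~\ref{thm:S-upper}]
Proposition~\ref{prop:tail} and (\ref{eq:rn-facts}) give, for every $b\ge1$,
\[
\sum_{\lambda_j\le\lambda_*}(\lambda_j/\lambda_*)^b\lesssim nr_nL .
\]
With $b=s'$, equation (\ref{eq:critical}) yields $\varepsilon_n^4\lesssim r_n\varepsilon_n^2+r_n^2L$, which proves (a). With $b=2p$ and $\varphi_t(\lambda)\le\min\{1,t\lambda^p\}$, we obtain
\begin{equation}\label{eq:variance}
\E\sum_j\varphi_t(\lambda_j)^2Z_j^2\lesssim r_n\big(1+L(t\lambda_*^p)^2\big).
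\end{equation}
The squared bias of $\bar g_t$ is at most $\mu_0^2\sup_j\lambda_j^{s'}e^{-2\eta t\lambda_j^p}\lesssim t^{-s'/p}$. Put $a=1/(s'+2p)$ and $t=\lfloor(\lambda_*L^a)^{-p}\rfloor$. By (\ref{eq:rn-facts}), $1\le t\le n^{p/s'}$. Since $1-2pa=s'a$, the squared bias and (\ref{eq:variance}) are both $O(r_nL^{s'a})$. Markov's inequality and Lemmas~\ref{lem:sequence} and~\ref{lem:transfer} prove (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S-lower}]
The non-atomic laws form a dense $G_\delta$, since the laws with all atoms smaller than $1/l$ form a dense open set. Intersect it with the sets of Proposition~\ref{prop:plateau} for $a=1/(s'+2p)$, $a=1/(2s')$ and $a=1/(s'+2)$. Whenever (\ref{eq:plateau}) holds with $n$ large,
\[
r_n\asymp k/n=\lambda^{s'},\qquad M/n\asymp r_nL,\qquad\lambda\ge n^{-1/5}.
\]
Equation (\ref{eq:critical}) then gives $\varepsilon_n^4\gtrsim r_nL\min\{r_n,\varepsilon_n^2\}$. Together with Theorem~\ref{thm:S-upper}(a) and (F2), this shows that
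\begin{equation}\label{eq:hatT}
\varepsilon_n^2\asymp r_n\sqrt L,\qquad\hat T\asymp(r_n\sqrt L)^{-1}\le n\quad\text{w.h.p.}
\end{equation}
For the lower bounds we take $f^*=\mu_0\lambda_k^{s'/2}e_k$. W.h.p., $|Z_k|\lesssim n^{-1/2}=o(\lambda_k^{s'/2})$. The $k$-th coordinate of $\bar g_t-f^*$ therefore shows that, for any fixed $C'$,
\begin{equation}\label{eq:early}
\|\bar g_t-f^*\|^2\gtrsim\lambda_k^{s'}\asymp r_nL^{s'a}\qquad\text{for all }t\le C'\lambda_k^{-p}.
\end{equation}

(a) Take $a=1/(s'+2p)$ and $\tau=c_2\lambda$. Given a design satisfying (\ref{eq:conc}), the vector $(Z_j)_{k<j\le M}$ is centered Gaussian with covariance at least $\sigma_0^2I/(2n)$. Hence $\sum_{k<j\le M}Z_j^2\gtrsim M/n$ w.h.p. For $t\ge\lambda_k^{-p}$ and $j\le M$ we have $\varphi_t(\lambda_j)\gtrsim L^{-pa}$, so
\[
\|\bar g_t-f^*\|^2\gtrsim L^{-2pa}M/n\asymp r_nL^{s'a}.
\]
With (\ref{eq:early}), this bound holds for all $t$. Lemma~\ref{lem:sequence} transfers it to $g_t$ for $t\le n^{p/4}$. Since $C_3\tau^{-p}\le n^{p/4}$ and $M/L\to\infty$, Lemma~\ref{lem:late} with $V=\operatorname{span}(e_1,\dots,e_M)$ covers the remaining times.

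(b) Take $p=s'$ and $a=1/(2s')$. By (\ref{eq:hatT}), $\hat T\lesssim\lambda_k^{-s'}$ w.h.p. Apply (\ref{eq:early}) and Lemma~\ref{lem:sequence}.

(c) Take $a=1/(s'+2)$. The proof of (a) with $p=1$ gives the vanilla lower bound. Now let $p=s'$ and let $f^*\in\cB$ be arbitrary. The noise term $\sum_j\varphi_t(\lambda_j)^2Z_j^2$ increases with $t$. By (\ref{eq:hatT}), and by (\ref{eq:variance}) at the deterministic time $\lceil C/(r_n\sqrt L)\rceil$, it is $O(r_n)$ at $t=\hat T$ w.h.p. For the bias, the indices $j>k$ have $\lambda_j^{s'}\lesssim r_n$. Since $\hat T\lambda_k^{s'}\gtrsim L^{s'/(s'+2)-1/2}\ge L^{1/5}$, the indices $j\le k$ have
\[
\lambda_j^{s'}e^{-2\eta\hat T\lambda_j^{s'}}\le(\eta\hat T)^{-1}e^{-\eta\hat T\lambda_k^{s'}}\lesssim r_n\sqrt L\,e^{-cL^{1/5}}\lesssim r_n .
\]
Lemma~\ref{lem:sequence} gives $\|g_{\hat T}-f^*\|^2\lesssim r_n$ w.h.p.

In all three parts, Lemma~\ref{lem:transfer} transfers the bounds to the network.
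\end{proof}

\section{Proofs for the Unbounded Input Space}
Throughout this appendix $p=s'$. Let $\cC$ and $\Sigma$ be the operators on $\cH_{s'}$ with quadratic forms $\|h\|^2$ and $\|h/q\|^2$. The eigenvalues of $\Sigma$ are the $\nu_j$.

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:E-upper}]
We have $|h(x)|\lesssim q(x)\|h\|_{(s')}$. Splitting $\RR^d$ at $q^2=CL$ and using the sub-Gaussian tail gives $\|h\|^2\le CL\|h/q\|^2+n^{-1}\|h\|_{(s')}^2$. Hence $\cC+t^{-1}\preceq CL(\Sigma+t^{-1})$ for $t\le n$. By (\ref{eq:conc}), and by (\ref{eq:interp}) with $\tau=t^{-1/s'}\ge n^{-1/5}$, w.h.p.\ we have $\Sigma-\Sigma_n\preceq Cn^{-3/10}L(\Sigma+t^{-1})$. With $\Omega=\Sigma_n+t^{-1}$, it follows that
\[
\Sigma+t^{-1}\preceq2\Omega,\qquad\cC\preceq CL\,\Omega .
\]
The bias therefore satisfies
\[
\|(I-\eta\Sigma_n)^tf^*\|^2\lesssim L\,\|\Omega^{1/2}(I-\eta\Sigma_n)^t\|^2\lesssim L/t .
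\]
Put $G=\eta\sum_{k<t}(I-\eta\Sigma_n)^k$, so that $G\Sigma_nG\preceq G\preceq2\Omega^{-1}$. Since $q\ge1$, the noise part of (\ref{eq:closed}) has conditional covariance at most $\sigma_0^2G\Sigma_nG/n$. Its squared $L^2(P)$ norm thus has conditional mean at most
\[
\frac{4\sigma_0^2}{n}\tr\big(\cC(\Sigma+t^{-1})^{-1}\big).
\]
It remains to show that this trace is $O(t^\gamma)$.

For $l\ge1$, let $\mathbf 1_l$ be the indicator of the shell $\{l\le q^2<l+1\}$. Let $\cC_l$ have quadratic form $\|\mathbf 1_lh\|^2$, and let $m_l=P(q^2\mathbf 1_l)\lesssim e^{-cl}$. Then $\cC=\sum_l\cC_l$ and $\Sigma\succeq\cC_l/(l+1)$. The nonzero eigenvalues of $\cC_l$ are those of
\[
\mathbf 1_lT_K^{s'}\mathbf 1_l=(\mathbf 1_lT_K^{1/2})\,T_K^{s'-1}\,(T_K^{1/2}\mathbf 1_l).
\]
The squared singular values of either outer factor are the eigenvalues of $K$ for the measure $\mathbf 1_lP$. Apply (F3) to this measure and to $P$. Ky Fan's inequality $s_{3j-2}(ABC)\le s_j(A)s_j(B)s_j(C)$ for singular values then bounds the $j$-th eigenvalue of $\cC_l$ by $Cm_lj^{-1/\gamma}$. Consequently,
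\begin{align*}
\tr\big(\cC(\Sigma+t^{-1})^{-1}\big)
&\le\sum_l(l+1)\tr\big(\cC_l(\cC_l+t^{-1})^{-1}\big)\\
&\le\sum_l(l+1)\sum_j\min\{1,Ctm_lj^{-1/\gamma}\}
\lesssim\sum_l(l+1)(tm_l)^\gamma\lesssim t^\gamma .
\end{align*}
Markov's inequality and Lemma~\ref{lem:transfer} complete the proof.
\end{proof}

\subsection{Spectral subspaces for Gaussian covariates}
\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $z_0$ now denote the first coordinate of $z\in\Sp^d$, so that $z_0=1/q(x)$ at $z=\phi(x)$. Define $\iota:\cH_{K_0}\to L^2(P)$ by $\iota h=q\cdot(h\circ\phi)$. Then $\iota\iota^*=T_K$. Under $\phi$, Lebesgue measure becomes a constant multiple of $z_0^{-d-1}d\varsigma$. Hence
\[
\langle\iota u,\iota h\rangle=2\int_{z_0>0}uh\,\omega\,d\varsigma,\qquad\omega(z)=c_d\,z_0^{-d-3}e^{-1/(2z_0^2)} .
\]
The weight $\omega$ is bounded.

(a) For small $r$, choose $M\asymp r^{-d}$ disjoint sets $B(z^{(i)},2r)$ inside $\{|z_0|\ge0.9\}$. For $u$ in the span of the corresponding bumps, Lemma~\ref{lem:bumps} gives $\|u\|_{K_0}^2\le Cr^{-d-3}\|\iota u\|^2$. Let $\Pi$ be the spectral projection of $T_K$ for $[\tau,\infty)$, and take $r=C'\tau^{1/(d+3)}$ with $C'$ large. Then
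\[
\|\iota u-\Pi\iota u\|^2\le\tau\|u\|_{K_0}^2\le\|\iota u\|^2/100 .
\]
So the functions $\Pi\iota u$ form a space of dimension $M$, and $\|\Pi\iota u/q\|\ge0.8\|\iota u\|\ge0.8\|\Pi\iota u\|$.

(b) \emph{Step 1: a wave packet in the tail.} Let $\ell$ be large and even, and put $R=\sqrt{\log\ell}$ and $l=\lfloor\sqrt\ell\rfloor$. Choose $z_*\in\Sp^d$ with first coordinate $1/R$. Choose orthonormal linear coordinates $X_1,\dots,X_{d+1}$ such that $X_1=z^\top z_*$ and $z_0$ is a linear combination of $X_1$ and $X_2$. Define
\[
u=X_3X_4X_1^{2l}\operatorname{Re}(X_1+\mathrm iX_2)^\ell,\qquad
\omega_*=\omega(z_*)=c_dR^{d+3}\ell^{-1/2},\qquad\Lambda_\ell=\omega_*\theta_\ell .
\]
We use three properties of $u$.

First, $u$ is even and is the product of a harmonic of degree $\ell$ with a polynomial of degree $2l+2$. Its harmonic components therefore have even degrees $\ell'$ with $|\ell'-\ell|\le2l+2$. By (\ref{eq:theta}), these degrees satisfy $\theta_{\ell'}/\theta_\ell=1+O(\ell^{-1/2})$.

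Second, let $U=\{z:|z-z_*|\le\ell^{-1/5}\}$. Outside $U\cup(-U)$ we have $|u|\le X_1^{2l}\le\exp(-c\ell^{1/10})$. Within distance $1/(2\ell)$ of $z_*$ we have $|u|\ge|X_3X_4|/2$, so $\|u\|_\varsigma\ge\ell^{-C}$. On $U$ we have $1/(2R)\le z_0\le2/R$ and $|\nabla\log\omega|\lesssim R^3$, so $|\omega-\omega_*|\le\ell^{-1/6}\omega$ there. The set $-U$ lies in $\{z_0<0\}$. It follows that
\begin{equation}\label{eq:packet}
\|\iota u\|^2=(1+o(1))\,\omega_*\|u\|_\varsigma^2,\qquad\|\iota u/q\|\le3\|\iota u\|/R .
\end{equation}

Third, $2\int_{z_0>0}uh\,d\varsigma=\int uh\,d\varsigma$ for every $h\in\cH_{K_0}$. This is clear for even $h$. For $h=X_i$ both sides vanish, because at least one of the reflections of $X_3$ and $X_4$ fixes $X_i$ and $z_0$ and changes the sign of $u$.

\emph{Step 2: $\iota u$ is an approximate eigenfunction.} By the third property, for $h\in\cH_{K_0}$,
\[
\langle\iota u,\iota h\rangle-\Lambda_\ell\langle u,h\rangle_{K_0}
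=2\int_{z_0>0}uh\,(\omega-\omega_*)\,d\varsigma
+\omega_*\sum_{\ell'}\Big(1-\frac{\theta_\ell}{\theta_{\ell'}}\Big)\langle u_{\ell'},h_{\ell'}\rangle_\varsigma .
\]
In absolute value, the part of the first term coming from $U$ is at most $\ell^{-1/6}\|\iota u\|\|\iota h\|$. The rest of the first term is at most $C\exp(-c\ell^{1/10})\|h\|_{K_0}$. By the first property and (\ref{eq:packet}), the second term is at most
\[
C\ell^{-1/2}\omega_*\|u\|_\varsigma\,\theta_\ell^{1/2}\|h\|_{K_0}\lesssim\ell^{-1/2}\|\iota u\|\,\Lambda_\ell^{1/2}\|h\|_{K_0}.
\]
Both $\Lambda_\ell$ and $\|\iota u\|$ are at least $\ell^{-C}$. We conclude that
\[
\big|\langle\iota u,\iota h\rangle-\Lambda_\ell\langle u,h\rangle_{K_0}\big|\lesssim\ell^{-1/6}\|\iota u\|\big(\|\iota h\|+\Lambda_\ell^{1/2}\|h\|_{K_0}\big).
\]
Insert $h=\iota^*(T_K+\Lambda_\ell)^{-1}g$ for a unit vector $g\in L^2(P)$. Both terms in the last bracket are then at most $1$. Taking the supremum over $g$ gives
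\[
\|(T_K-\Lambda_\ell)(T_K+\Lambda_\ell)^{-1}\iota u\|\lesssim\ell^{-1/6}\|\iota u\| .
\]

\emph{Step 3: projection.} Let $v$ be the spectral projection of $\iota u$ for $[\Lambda_\ell/2,2\Lambda_\ell]$. For $x\ge0$ outside this interval, $|x-\Lambda_\ell|/(x+\Lambda_\ell)\ge1/3$. Hence $\|v-\iota u\|\lesssim\ell^{-1/6}\|\iota u\|$, and (\ref{eq:packet}) gives $v\ne0$ and $\|v/q\|\lesssim\|v\|/R$. Finally, $\Lambda_{\ell+2}/\Lambda_\ell\to1$ and $\log(1/\Lambda_\ell)\asymp R^2$. For every small $\lambda$ we can therefore choose $\ell$ with $2/3\le\Lambda_\ell/\lambda\le3/2$, which proves (b).
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:E-lower}]
Let $c_0\in(0,1)$ be a small constant, and define $\lambda$ by $\lambda^{s'}=c_0L/T$. Since $T\ge\sqrt n$, we have $\log(1/\lambda)\gtrsim L$. Take $v$ from Proposition~\ref{prop:gauss}(b), and put $f^*=\mu_0v/\|v\|_{(s')}$. Then $\|f^*/q\|^2\le Cc_0/T$, with $C$ independent of $c_0$.

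Put $h_k=(I-\eta\Sigma_n)^kf^*$. These functions depend only on the design, and $\|h_k/q\|_n\le\|f^*/q\|_n$. By (\ref{eq:closed}),
\[
\langle g_t,f^*\rangle_{(s')}=\eta\sum_{k<t}\frac1n\sum_i\frac{(f^*(x_i)+\xi_i)\,h_k(x_i)}{q(x_i)^2}.
\]
Using Cauchy--Schwarz for the signal, the conditional variance for the noise, and $T\le n$, we obtain
\[
\E\max_{t\le T}|\langle g_t,f^*\rangle_{(s')}|\le T\Big(\|f^*/q\|^2+\frac{\sigma_0\|f^*/q\|}{\sqrt n}\Big)\le C\sqrt{c_0}.
\]
Choose $c_0$ so small that the maximum is at most $\mu_0^2/2$ with probability at least $1-\delta/2$. The target involves only eigenvalues that are at least $\lambda/3$. On this event, for all $t\le T$,
\[
\mu_0^2/2\le\langle f^*-g_t,f^*\rangle_{(s')}\le\mu_0(\lambda/3)^{-s'/2}\|f^*-g_t\| .
\]
Thus $\|g_t-f^*\|^2\gtrsim L/T$.

For $t\ge T$, put $\tau=(C_3/T)^{1/s'}\ge n^{-1/4}$. Proposition~\ref{prop:gauss}(a) gives a subspace of dimension at least $cT^\gamma$ to which Lemma~\ref{lem:late} applies. This proves the second bound for $g_t$. Lemma~\ref{lem:transfer} transfers both bounds to $f_t$.
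\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Proposition~\ref{prop:gauss}(a) gives $\lambda_j\gtrsim j^{-(d+3)/d}$. The minimax risk is therefore at least $cr_n\gtrsim n^{-1/(1+\gamma)}$ by Appendix~\ref{app:tools}. The unnormalized vanilla network attains this rate at fixed confidence~\cite[Proposition~G.1]{YL}.

On the subspace in Proposition~\ref{prop:gauss}(a), $\|h/q\|^2\ge\tau^{s'}\|h\|_{(s')}^2/4$. Take $\tau^{s'}=4\varepsilon_n^2$, which tends to zero. Then at least $c\varepsilon_n^{-2\gamma}$ of the $\nu_j$ are at least $\varepsilon_n^2$, and (\ref{eq:critical}) gives $\varepsilon_n^2\gtrsim n^{-1/(1+\gamma)}$. By (F2), $\hat T\le Cn^{1/(1+\gamma)}$ with probability at least $1-\delta$. Apply Theorem~\ref{thm:E-lower} with this value of $T$. Since $1-2\delta>\delta$, we get $\cR(f_{\hat T})\gtrsim Ln^{-1/(1+\gamma)}$. The matching upper bound is~\cite[Corollary~III.4]{YL}.

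Finally, at $T=\lfloor(nL)^{1/(1+\gamma)}\rfloor$, both $L/T$ and $T^\gamma/n$ have order $L^{\gamma/(1+\gamma)}n^{-1/(1+\gamma)}$. Theorem~\ref{thm:E-upper} gives this risk at $t=T$. Theorem~\ref{thm:E-lower} gives the same lower bound simultaneously for all $t\le n^\zeta$.
\end{proof}

\end{document}
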